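\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Ds}{D_\star}
\newcommand{\eps}{\varepsilon}

\title{\bf The Price of Retraining: Tight AUC Bounds for\\ Feature Augmentation with Binormal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features are normal within each class, the fairAUC procedure of Fong, Kumar, Mehrotra, and Vishnoi provably raises the best AUC that a linear score can reach for a disadvantaged group. The score that is deployed, however, is usually fitted by minimizing a convex loss. We determine how much of the guarantee survives this step. We consider normal classes with possibly unequal covariances, and unpenalized linear classifiers trained on each group's population with a convex margin loss whose slope is log-concave.

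For every base rate, we find the exact worst-case AUC over these losses as a function of the best linear AUC. The bound is tight for the hinge loss. We also find the exact exponent of each individual loss. If the base rate is fixed, the best linear AUC exceeds $1-\gamma$, and $\gamma\to0$, then the worst-case trained AUC is $1-\gamma^{\rho+o(1)}$ for an explicit $\rho\in[1/2,1]$. The exponent is $1/2$ for logistic regression, probit regression, and the linear SVM, and it is $1$ only for exponential losses.

One round of fairAUC can produce these losses in AUC. At a base rate of 10\%, it can take the AUC of the linear SVM from above $0.95$ to below $0.51$. At a suitably small base rate, it can take the AUC of logistic regression from arbitrarily near $1$ to arbitrarily near $1/2$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A lender or a hospital may find that its risk score ranks the members of one group much less accurately than those of another. If the available features say little about the first group, the natural remedy is to collect more of them. \citet{fong} turn this idea into a procedure, fairAUC, which buys one feature per round for the group with the lower area under the ROC curve (AUC). They prove a lower bound on the gain in each round under the binormal framework, in which the features are jointly normal given the class and the group.

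Their theorem concerns the \emph{best} AUC that a linear score can obtain from the features at hand. An increasing link function does not change a ranking, so this is also the best AUC of a generalized linear model. On this basis, \citet[Sections 1 and 4.3]{fong} state that the guarantee applies to logistic regression and the linear support vector machine (SVM), and that a manager who retrains a logistic regression in every round receives the same gain.

That statement holds if the weights are chosen to maximize AUC. Ordinarily they are chosen to minimize the logistic or hinge loss, and the two choices can differ when the classes have different covariance matrices. A new feature then has two effects. It improves the best available score, and it gives the training algorithm a new direction in which to move away from that score. This raises the question we study: \emph{how far can a guarantee on the best linear AUC be extended to the classifier that is actually trained?}

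\subsection*{Our Contribution}

We answer this question in the binormal framework for unpenalized linear classifiers, trained separately on the population of each group. We allow every convex, nonincreasing margin loss that has a log-concave slope and meets the normalizations in Definition~\ref{def:loss}. We call these losses \emph{regular}. They include the logistic, probit, hinge, squared hinge, and exponential losses.

Write the best linear AUC as $\Phi(\Ds)$ and the trained AUC as $\Phi(D_\ell)$, where $\Phi$ is the standard normal distribution function. Let $r\le1$ be the odds of the rarer class.

\subsubsection*{A Guarantee for Trained Classifiers}

We prove that $D_\ell\ge F_r(\Ds)$ for an explicit function $F_r$ that depends on neither the loss nor the dimension (Theorem~\ref{thm:guarantee}). For balanced classes, $F_1(D)=D/\sqrt2$. We also prove a bound that depends on the loss:
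\[
D_\ell^2\ \ge\ \rho\cdot\Bigl(\Ds^2-2\ln\frac1r\Bigr),\qquad \rho=\frac{(K+1)^2}{2(K^2+1)}.
\]
For a smooth, strictly decreasing loss $\ell$, the quantity $K\in[1,\infty]$ is the ratio of the supremum of $\ell''/|\ell'|$ to its infimum.

\subsubsection*{Matching Examples}

For the hinge loss, $F_r$ cannot be improved at any base rate or any level of AUC. For every regular loss, $\rho$ cannot be improved (Theorem~\ref{thm:tight}). In particular, logistic regression, probit regression, and the SVM can turn a ranking error of $\gamma=1-\mathrm{AUC}$ into $\gamma^{1/2+o(1)}$, even with balanced classes. If the odds are $r=\gamma^c$ for a constant $c\ge0$, their worst-case ranking error is
\[
\min\bigl\{1,\sqrt{\gamma/r}\,\bigr\}\cdot\gamma^{o(1)}\qquad\text{as }\gamma\to0.
\]

\subsubsection*{Consequences for fairAUC}

The examples can be arranged so that the entire drop occurs in one round of fairAUC, and in a round for which the bound of \citet{fong} promises a strict gain (Theorem~\ref{thm:round}). At any fixed base rate, the exponential losses are the only regular losses for which acquiring a feature never lowers the trained AUC (Corollary~\ref{cor:main}). They are therefore the only regular losses to which the per-round guarantee extends.

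\section{Related Literature}

Our question connects work on feature acquisition, on linear scores for normal classes, and on surrogate losses.

\subsection{Feature Acquisition for AUC}

We take the model, the procedure, and the measure of bias from \citet{fong}. Their formal theorems are about the best linear AUC, and our examples do not contradict them. \citet{chen} show that the best AUC over all scores is submodular when the features are independent given the class. That guarantee also concerns an optimal score rather than a trained one.

\subsection{Linear Scores for Normal Classes}

\citet{ab} describe the admissible linear rules for two normal classes. Their directions have the form $(t_0\Sigma_0+t_1\Sigma_1)^{-1}(\mu_1-\mu_0)$, and \citet{su} show that $t_0=t_1$ maximizes AUC. First-order conditions place a trained classifier in the same family. Our task is to determine how poor a member of that family training can select.

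It is known that training can miss the best AUC. \citet{pepe} give evidence of this for logistic regression, and \citet{rifkin} show that an SVM can return a constant score. More recently, \citet{zhang} remarks that the logistic and SVM objectives have no direct analytical relationship with AUC.

The closest results concern infinite class imbalance. In that limit, \citet{owen} shows that logistic regression depends on the rare class only through its mean. \citet{gl} extend this to a wide family of losses, show that losses with exponential growth behave differently, and work out the normal case. In a similar limit, \citet{jin} observe that the exponential loss maximizes AUC for two normal classes. We therefore do not claim the optimality of the exponential loss as new, and Owen's limit already suggests our example with a vanishing base rate. To our knowledge, the tight bounds at a given base rate, the exponent $\rho$, and the converse in Corollary~\ref{cor:main} are new.

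\subsection{Surrogate Losses}

\citet{kotlowski} and \citet{agarwal} bound the AUC regret of a score by its surrogate regret, where both are measured against the best of all scores. With unequal covariances the best score is quadratic, so these bounds do not identify the gap between two linear scores.

For classification error, \citet{bendavid} show that convex surrogates can fail badly on arbitrary distributions. On well-behaved distributions, logistic regression has error $\widetilde O(\sqrt{\mathrm{OPT}})$ \citep{frei}, and \citet{ji} give a matching lower bound using a discontinuous density. Our square root concerns AUC, and it already occurs for two normal distributions in the plane.

\section{Preliminaries and Assumptions}

\subsection{The Binormal Framework and fairAUC}

Each group has its own classifier, so we consider one group at a time. An \emph{instance} consists of a base rate $\pi=\Pr[Y=1]$ and class-conditional distributions $\mathcal N(\mu_y,\Sigma_y)$, $y\in\{0,1\}$, for a feature vector $X$. Both covariance matrices are positive definite, and the dimension is arbitrary. Exchanging the labels and negating the score changes neither the AUC nor the risk defined below. We may therefore assume that $0<\pi\le1/2$, and we write
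\[
r\coloneqq\frac{\pi}{1-\pi}\in(0,1],\qquad \Delta\coloneqq\mu_1-\mu_0.
\]
Throughout, $N$ is a standard normal variable, $\phi$ is its density, and $\Pb\coloneqq1-\Phi$. We write $\E_y$ for the expectation given $Y=y$, and $x_+$ for $\max\{x,0\}$.

The AUC of a score is the probability that it ranks a random positive above an independent random negative, with ties counted as one half. The score $w^\top X+\alpha$ has AUC $\Phi(d(w))$, where
\[
d(w)\coloneqq\frac{w^\top\Delta}{\sqrt{w^\top(\Sigma_0+\Sigma_1)w}}\quad\text{for }w\ne0,\qquad d(0)\coloneqq0.
\]
We call $d(w)$ the \emph{index} of the score. By the Cauchy--Schwarz inequality, the largest index is
\[
\Ds\coloneqq\sqrt{\Delta^\top(\Sigma_0+\Sigma_1)^{-1}\Delta}.
\]
It is attained by Fisher's linear discriminant (FLD), $w=(\Sigma_0+\Sigma_1)^{-1}\Delta$ \citep{su}.

For two groups $a$ and $b$, the \emph{bias} is $1-\min_g\mathrm{AUC}_g/\max_g\mathrm{AUC}_g$. The group with the lower AUC is called \emph{disadvantaged}. Let $S$ be the current linear score. If the bias exceeds a given tolerance, fairAUC acquires the auxiliary feature $Z$ for which the pair $(S,Z)$ has the largest value of $\Ds$ on the disadvantaged group. On that group, define
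\[
\beta\coloneqq\frac{|\E_1Z-\E_0Z|}{\sqrt{\Var_0Z+\Var_1Z}},\qquad
\delta\coloneqq\frac{|\Cov_0(S,Z)+\Cov_1(S,Z)|}{|\E_1Z-\E_0Z|}.
\]
When $S$ is the FLD score, its AUC is $1-\gamma$, and $\beta,\delta\le1$, \citet{fong} bound the gain in the best linear AUC from below by $\frac14\gamma^{3/2}\beta^2(1-\delta)^2$. Our proofs do not use this bound.

\subsection{Trained Classifiers}

\begin{definition}[\bf Regular loss]\label{def:loss}
A loss $\ell\colon\R\to[0,\infty)$ is regular if $\ell(x)=\int_x^\infty h(t)\,dt$, where the slope $h\colon\R\to[0,\infty)$ is nonincreasing, right-continuous, and log-concave, $h(0)>0$, and $h(x)\to0$ as $x\to\infty$.
\end{definition}

The \emph{trained classifier} minimizes the risk
\[
R(w,\alpha)\coloneqq\pi\,\E_1\ell(w^\top X+\alpha)+(1-\pi)\,\E_0\ell(-w^\top X-\alpha).
\]
A minimizer exists and its weight vector $w$ is unique (Lemma~\ref{lem:unique}). We write $D_\ell\coloneqq d(w)$ for its index. Training with class weights amounts to changing $\pi$. In particular, class-balanced training is the case $r=1$.

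\begin{definition}[\bf Exponent of a loss]\label{def:rho}
For a regular loss with slope $h$, let
\[
k_-\coloneqq\sup\{k: h(x)e^{kx}\text{ is nonincreasing}\},\qquad
k_+\coloneqq\inf\{k: h(x)e^{kx}\text{ is nondecreasing}\},
\]
where $\inf\emptyset=\infty$. Let $K\coloneqq k_+/k_-\in[1,\infty]$. The exponent of the loss is
\[
\rho\coloneqq\frac{(K+1)^2}{2(K^2+1)},\qquad\text{with }\rho\coloneqq\frac12\text{ if }K=\infty.
\]
\end{definition}

\noindent Here $0\le k_-<\infty$, $k_+>0$, and $k_-\le k_+$. The supremum is attained, and so is the infimum when it is finite. Hence $K=1$ exactly for the \emph{exponential losses} $\ell(x)=Ce^{-kx}$ with $C,k>0$. Table~\ref{tab:losses} lists some examples.

\begin{table}[ht]
\centering
\caption{Regular Losses and Their Exponents}\label{tab:losses}
\smallskip
\begin{tabular}{llccc}
\hline\hline
Loss & Slope $h(x)$ & $k_-$ & $k_+$ & $\rho$\\
\hline
Logistic & $1/(1+e^x)$ & $0$ & $1$ & $1/2$\\
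Probit & $\phi(x)/\Phi(x)$ & $0$ & $\infty$ & $1/2$\\
Hinge (linear SVM) & $\mathbb I[x<1]$ & $0$ & $\infty$ & $1/2$\\
Squared hinge & $2(1-x)_+$ & $0$ & $\infty$ & $1/2$\\
An intermediate loss & $1/(e^x+e^{2x})$ & $1$ & $2$ & $9/10$\\
Exponential & $e^{-x}$ & $1$ & $1$ & $1$\\
\hline\hline
\end{tabular}
\end{table}

\section{Main Results}

\subsection{Theoretical Guarantee on the Trained AUC}

Let $\lambda(z)\coloneqq\phi(z)/\Pb(z)=\E[N\mid N>z]$. For $p\in(0,1)$, let $\Lambda(p)\coloneqq\lambda(\Pb^{-1}(p))$ be the mean of the upper normal tail of probability $p$, and set $\Lambda(1)\coloneqq0$. The function $\Lambda$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. For $v\ge0$, define
\[
T_r(v)\coloneqq\Lambda\bigl(r\,\Lambda^{-1}(v)\bigr),\qquad
H_r(v)\coloneqq\sqrt{v^2+T_r(v)^2}.
\]
In words, if a normal tail has mean $v$, then the tail with $r$ times its probability has mean $T_r(v)$. The function $H_r$ is continuous and strictly increasing, with $H_r(0)=\Lambda(r)$. Its generalized inverse is
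\[
F_r(D)\coloneqq\min\{v\ge0:H_r(v)\ge D\}.
\]

\begin{theorem}[\bf Guarantee for trained classifiers]\label{thm:guarantee}
For every regular loss and every instance with odds $r$,
\[
D_\ell\ \ge\ F_r(\Ds)\qquad\text{and}\qquad D_\ell^2\ \ge\ \rho\cdot\Bigl(\Ds^2-2\ln\frac1r\Bigr).
\]
In particular, if $r=1$, then $D_\ell\ge\sqrt\rho\,\Ds\ge\Ds/\sqrt2$.
\end{theorem}

\noindent Thus, once feature acquisition has raised a group's best linear AUC to $\Phi(D)$, its trained AUC is at least $\Phi(F_r(D))$ in that round and in all later rounds.

\subsection{Tightness of the Guarantee}

For $D>0$, define the \emph{worst-case trained index}
\[
W_\ell(D,r)\coloneqq\inf\{D_\ell:\text{the instance has odds $r$ and }\Ds>D\}.
\]
Since $D_\ell\le\Ds$, we have $0\le W_\ell(D,r)\le D$.

\begin{theorem}[\bf Matching examples]\label{thm:tight}
Let $\ell$ be a regular loss.
\begin{enumerate}
\item[(a)] If $\ell$ is the hinge loss, then $W_\ell(D,r)=F_r(D)$ for all $D>0$ and $r\in(0,1]$.
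\item[(b)] For every fixed $r\in(0,1]$, we have $W_\ell(D,r)^2/D^2\to\rho$ as $D\to\infty$.
\item[(c)] Suppose that $K=\infty$. If $D\to\infty$ and $r$ varies so that $2\ln(1/r)/D^2\to c\in[0,\infty)$, then $W_\ell(D,r)^2/D^2\to(1-c)_+/2$.
\item[(d)] If $\ell$ is the logistic loss, then for all $D,\eps>0$ there is an $r\in(0,1]$ with $W_\ell(D,r)<\eps$.
\end{enumerate}
\end{theorem}

\noindent To translate these statements into ranking errors, put $\gamma=\Pb(D)$ and use the estimate $\ln\Pb(x)=-x^2/2+O(\ln(x+2))$ for $x\ge0$.
\begin{enumerate}
\item {\bf (Dependence on the loss).} By (b), the worst-case ranking error at a fixed base rate is $\gamma^{\rho+o(1)}$. By (a) and Theorem~\ref{thm:guarantee}, no regular loss has a lower worst-case AUC than the hinge loss, at any $D$ or $r$.
\item {\bf (Dependence on the base rate).} By (c), if $K=\infty$ and $r=\gamma^c$, the worst-case ranking error is $\gamma^{(1-c)_+/2+o(1)}$. The AUC of a fixed score does not depend on the base rate, but the AUC of a trained score can.
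\item {\bf (Reweighting).} Balancing the classes removes the term $2\ln(1/r)$ from Theorem~\ref{thm:guarantee}. It does not change $\rho$.
\end{enumerate}

\subsection{Effect of One Round of fairAUC}

Acquiring features never lowers $\Ds$. So if a group's trained AUC exceeds $\Phi(D)$ in some round, no later acquisitions can push it below $\Phi(W_\ell(D,r))$. The next theorem shows that one round of fairAUC can come arbitrarily close to this limit.

\begin{theorem}[\bf One round attains the worst case]\label{thm:round}
Let $\ell$ be a regular loss, $r\in(0,1]$, and $D,\eps>0$. Suppose that $\ell$ is differentiable or that $D\ge\Lambda(r)$. Then there are instances for two groups $a$ and $b$, both with odds $r$, with one owned feature $X$ and one auxiliary feature $Z$, such that the following hold.
\begin{enumerate}
\item[(i)] Group $b$ is disadvantaged and the initial bias lies in $(0,\eps)$. With any tolerance below this bias, fairAUC acquires $Z$.
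\item[(ii)] On group $b$, the feature $Z$ has $0<\beta\le1$ and $\delta=0$, and it strictly raises the best linear AUC.
\item[(iii)] The trained AUC of group $b$ is above $\Phi(D)$ before the acquisition and below $\Phi(W_\ell(D,r))+\eps$ after it. The trained AUC of group $a$ does not change.
\end{enumerate}
\end{theorem}

\noindent The hypothesis on $\ell$ or $D$ rules out constant scores. The conclusion is unchanged if the vendor also offers independent noise features, since fairAUC strictly prefers $Z$ to them.

\begin{corollary}\label{cor:main}
In the binormal framework:
\begin{enumerate}
\item[(a)] Fix $r\in(0,1]$ and a regular loss. Acquiring a feature never lowers the trained AUC at odds $r$ if and only if the loss is exponential. In that case, $D_\ell=\Ds$ on every instance.
\item[(b)] At a base rate of 10\%, one round of fairAUC can take the linear SVM's AUC on the disadvantaged group from above $0.95$ to below $0.51$.
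\item[(c)] For every $\eps>0$ there is a base rate at which one round of fairAUC can take logistic regression's AUC on the disadvantaged group from above $1-\eps$ to below $1/2+\eps$, and the bias from below $\eps$ to above $1/2-\eps$.
\end{enumerate}
\end{corollary}

\subsection{Numerical Values of the Bound}

Table~\ref{tab:values} evaluates $\Phi(H_r(\Phi^{-1}(A)))$ for several targets $A$. If the best linear AUC exceeds this threshold, every regular loss yields a trained AUC above $A$. For the linear SVM, no lower threshold has this property.

\begin{table}[ht]
\centering
\caption{Best Linear AUC Needed to Guarantee a Trained AUC above $A$ (Rounded)}\label{tab:values}
\smallskip
\begin{tabular}{cccc}
\hline\hline
Base rate & $A=0.5$ & $A=0.7$ & $A=0.9$\\
\hline
50\% & 0.500 & 0.771 & 0.965\\
25\% & 0.862 & 0.923 & 0.988\\
10\% & 0.956 & 0.975 & 0.996\\
\hline\hline
\end{tabular}
\end{table}

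\section{Conclusion}

In the binormal framework, a guarantee on the best linear AUC passes to a trained classifier only at a price. We have determined this price exactly for the linear SVM and up to lower-order terms in the exponent for every regular loss. A manager who wants the full guarantee of fairAUC should deploy FLD or train with an exponential loss. With logistic regression or an SVM, balancing the classes retains at least a $1/\sqrt2$ fraction of the index, and no larger fraction can be promised.

The analysis has several limitations. First, our examples are worst cases, with nearly singular covariance matrices that differ greatly between the classes. If the two matrices are proportional, Equation~\eqref{eq:opt} below shows that every nonconstant trained score is optimal. Second, we treat population risk, no penalty, and a separate classifier for each group. Third, Poisson and negative binomial regression do not use margin losses and are not covered. Finally, the exact value of $W_\ell(D,r)$ for the logistic loss at finite $D$ remains open.

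\section{Proofs}

The proofs reduce an instance of any dimension to four numbers: the mean and standard deviation of the trained margin in each class. We first state the supporting lemmas, then prove the theorems, and finally prove the lemmas in Section~\ref{sec:supporting}.

\subsection{Notation and Supporting Lemmas}

Fix a regular loss. Its slope $h$ is positive and continuous on $(-\infty,x_0)$ and vanishes on $[x_0,\infty)$, for some $x_0\in(0,\infty]$. Log-concavity gives $h(x)\le Ce^{C|x|}$ for some $C$, which justifies differentiating under the normal expectations below. For $m\in\R$ and $\sigma>0$, define
\[
q(m,\sigma)\coloneqq\E\,h(m-\sigma N),\qquad
v(m,\sigma)\coloneqq\frac{\E[N\,h(m-\sigma N)]}{q(m,\sigma)}.
\]
Both functions are smooth and positive. Positivity of $v$ holds because $n\mapsto h(m-\sigma n)$ is nondecreasing and not constant.

\begin{definition}[\bf Profile]
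Given $m_0,m_1\in\R$ and $\sigma_0,\sigma_1>0$, write $q_y\coloneqq q(m_y,\sigma_y)$ and $v_y\coloneqq v(m_y,\sigma_y)$. These four numbers form an $r$-profile if
\begin{equation}\label{eq:profile}
q_0=r\,q_1\qquad\text{and}\qquad m_0+m_1=\sigma_0v_0+\sigma_1v_1.
\end{equation}
The index and the length of the profile are, respectively,
\[
\frac{\sigma_0v_0+\sigma_1v_1}{\sqrt{\sigma_0^2+\sigma_1^2}}\qquad\text{and}\qquad\sqrt{v_0^2+v_1^2}.
\]
\end{definition}

\noindent We will often use the bound
\begin{equation}\label{eq:indexbound}
\text{index}\ \le\ v_1+v_0\,\sigma_0/\sigma_1.
\end{equation}

\begin{lemma}[\bf Normal tails]\label{lem:tails}
For all $z\in\R$, we have $\lambda(z)>z$ and $0<\lambda'(z)=1-\Var[N\mid N>z]<1$. For all $v\ge0$ and $r\in(0,1]$, we have $v^2\le T_r(v)^2\le v^2+2\ln(1/r)$.
\end{lemma}

\begin{lemma}[\bf The trained classifier is well defined]\label{lem:unique}
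The risk $R$ has a minimizer, and all minimizers have the same $w$.
\end{lemma}

\begin{lemma}[\bf From instances to profiles]\label{lem:opt}
For $w\ne0$, let $m_1=w^\top\mu_1+\alpha$, $m_0=-w^\top\mu_0-\alpha$, and $\sigma_y=\sqrt{w^\top\Sigma_yw}$. Then $(w,\alpha)$ minimizes $R$ if and only if
\begin{equation}\label{eq:opt}
q_0=r\,q_1\qquad\text{and}\qquad\Delta=\frac{v_0}{\sigma_0}\Sigma_0w+\frac{v_1}{\sigma_1}\Sigma_1w.
\end{equation}
In that case, $m_0,m_1,\sigma_0,\sigma_1$ form an $r$-profile with index $D_\ell$ and length at least $\Ds$.
\end{lemma}

\begin{lemma}[\bf From profiles to instances]\label{lem:realize}
If an $r$-profile has length greater than $D$, then there is a two-dimensional instance with odds $r$ in which $\Ds>D$ and $D_\ell$ equals the index of the profile.
\end{lemma}

\begin{lemma}[\bf Constant scores]\label{lem:constant}
If the trained classifier has $w=0$, then $\Ds\le\Lambda(r)$. If in addition $\ell$ is differentiable, then $\Ds=0$.
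\end{lemma}

The next lemma is the main step in the guarantee. The upper bound in part (a) holds with equality for the hinge loss, which explains why that loss is extremal.

\begin{lemma}[\bf Comparison]\label{lem:compare}
For each $\sigma>0$, the map $m\mapsto q(m,\sigma)$ is a decreasing bijection from $\R$ onto $(0,\sup h)$. Moreover:
\begin{enumerate}
\item[(a)] If $q(m',\sigma)=r\,q(m,\sigma)$ with $r\in(0,1]$, then $v(m,\sigma)\le v(m',\sigma)\le T_r(v(m,\sigma))$.
\item[(b)] If $q(m',\sigma')=q(m,\sigma)$ and $\sigma\le\sigma'$, then $v(m,\sigma)\le v(m',\sigma')$.
\item[(c)] For all $m$ and $\sigma$, we have $k_-\le v(m,\sigma)/\sigma\le k_+$.
\end{enumerate}
\end{lemma}

The last lemma supplies the examples for a general loss.

\begin{lemma}[\bf Long profiles]\label{lem:long}
Suppose that $1<K'<K$. There is a $z_\star$, depending only on $\ell$ and $K'$, with the following property. For all $z\ge z_\star$ and $r\in(0,1]$, with $\zeta\coloneqq\sqrt{z^2+2\ln(1/r)}$, there is an $r$-profile such that
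\[
|v_1-z|\le1,\qquad|v_0-\zeta|\le2,\qquad\frac{\sigma_1}{\sigma_0}\ge K'\,\frac z\zeta.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:guarantee}}

\begin{proof}
We have $D_\ell\ge0$, by definition if $w=0$ and by Lemma~\ref{lem:opt} otherwise. So the first claim is equivalent to $\Ds\le H_r(D_\ell)$.

If $w=0$, Lemma~\ref{lem:constant} gives $\Ds\le\Lambda(r)=H_r(0)$. Lemma~\ref{lem:tails} with $v=0$ gives $\Lambda(r)^2\le2\ln(1/r)$. Both claims follow.

Now let $w\ne0$, and consider the profile from Lemma~\ref{lem:opt}. Put $s\coloneqq\sigma_1/\sigma_0$ and $t\coloneqq v_1/v_0$. By Lemma~\ref{lem:compare}(c),
\begin{equation}\label{eq:st}
1/K\le s/t\le K.
\end{equation}
Choose $\widetilde m$ with $q(\widetilde m,\sigma_0)=q_1$, and let $\widetilde v\coloneqq v(\widetilde m,\sigma_0)$. Since $q_0=rq_1$, Lemma~\ref{lem:compare}(a) gives
\begin{equation}\label{eq:tilde}
\widetilde v\le v_0\le T_r(\widetilde v).
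\end{equation}
If $s\le1$, then Lemma~\ref{lem:compare}(b) gives $v_1\le\widetilde v$, and so $t\le1$. The following two cases are therefore exhaustive.

\medskip\noindent{\bf Case A ($s,t\le1$, or $s,t\ge1$):}
The angle between the vectors $(\sigma_0,\sigma_1)$ and $(v_0,v_1)$ is $\omega\coloneqq|\arctan s-\arctan t|$. It does not change if $s$ and $t$ are replaced by their reciprocals, so we may assume that $s,t\ge1$. The function $x\mapsto\arctan e^x$ has derivative $1/(2\cosh x)$, and hence is increasing and concave on $[0,\infty)$. With Equation~\eqref{eq:st}, this gives $\omega\le\arctan K-\arctan1$. The squared cosine of the latter angle is $\rho$. Thus
\[
D_\ell^2=(v_0^2+v_1^2)\cos^2\omega\ \ge\ \rho\,\Ds^2.
\]
This proves the second claim. Since $\rho\ge1/2$ and $T_r(v)\ge v$, it also gives $\Ds\le\sqrt2\,D_\ell\le H_r(D_\ell)$.

\medskip\noindent{\bf Case B ($s>1>t$):}
Lemma~\ref{lem:compare}(b) gives $\widetilde v\le v_1$, so $v_0\le T_r(v_1)$ by Equation~\eqref{eq:tilde}. By Lemmas~\ref{lem:opt} and~\ref{lem:tails},
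\begin{equation}\label{eq:caseB}
\Ds^2\ \le\ H_r(v_1)^2\ \le\ 2v_1^2+2\ln(1/r).
\end{equation}
Equation~\eqref{eq:st} gives $s\le K$. Since $v_0>v_1$ and $(1+s)^2/(1+s^2)$ decreases for $s\ge1$,
\[
D_\ell^2\ \ge\ v_1^2\,\frac{(1+s)^2}{1+s^2}\ \ge\ 2\rho\,v_1^2\ \ge\ v_1^2.
\]
Combining this with Equation~\eqref{eq:caseB} proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
The lower bounds on $W_\ell$ in (a)--(c) follow from Theorem~\ref{thm:guarantee}. For the upper bounds, Lemma~\ref{lem:realize} shows that it suffices to find $r$-profiles of length greater than $D$ and small index.

\medskip\noindent{\bf Part (a).}
For the hinge loss, $q(1+\sigma z,\sigma)=\Pb(z)$ and $v(1+\sigma z,\sigma)=\lambda(z)$. Fix any $u>F_r(D)$. Define $z_1$ by $\lambda(z_1)=u$ and $z_0$ by $\Pb(z_0)=r\,\Pb(z_1)$, and let $m_y=1+\sigma_yz_y$. For all $\sigma_0,\sigma_1>0$, we then have $q_0=rq_1$, $v_1=u$, and $v_0=T_r(u)$. The second condition in Equation~\eqref{eq:profile} becomes
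\[
\sigma_0\bigl(\lambda(z_0)-z_0\bigr)+\sigma_1\bigl(\lambda(z_1)-z_1\bigr)=2.
\]
Both coefficients are positive, so this can be satisfied with any prescribed ratio $\sigma_0/\sigma_1>0$. The resulting profile has length $H_r(u)>D$. Letting $\sigma_0/\sigma_1\to0$ in Equation~\eqref{eq:indexbound} gives $W_\ell(D,r)\le u$. Now let $u\downarrow F_r(D)$.

\medskip\noindent{\bf Part (b).}
If $K=1$, the upper bound is $W_\ell(D,r)\le D$. Otherwise, fix $K'\in(1,K)$ and $\kappa>1/\sqrt2$, and apply Lemma~\ref{lem:long} with $z=\kappa D$. As $D\to\infty$, we have $\zeta/z\to1$ and $v_0/D,\,v_1/D\to\kappa$. Hence the length exceeds $D$ for all large $D$. With $s=\sigma_1/\sigma_0\ge K'-o(1)$, the index is at most $\max\{v_0,v_1\}\,(1+s)/\sqrt{1+s^2}$. Therefore
\[
\limsup_{D\to\infty}\frac{W_\ell(D,r)^2}{D^2}\ \le\ \kappa^2\,\frac{(1+K')^2}{1+K'^2}.
\]
Let $\kappa\downarrow1/\sqrt2$ and $K'\uparrow K$.

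\medskip\noindent{\bf Part (c).}
Fix $K'>1$ and $\kappa>\sqrt{(1-c)_+/2}$, and apply Lemma~\ref{lem:long} with $z=\kappa D$. Then $v_1/D\to\kappa$, while $v_0/D$ and $\zeta/D$ tend to $\sqrt{\kappa^2+c}$. Since $2\kappa^2+c>1$, the length exceeds $D$ for all large $D$. By Equation~\eqref{eq:indexbound},
\[
\limsup_{D\to\infty}\frac{W_\ell(D,r)}D\ \le\ \kappa+\frac{\kappa^2+c}{K'\kappa}.
\]
Let $K'\to\infty$, and then let $\kappa\downarrow\sqrt{(1-c)_+/2}$.

\medskip\noindent{\bf Part (d).}
Choose $z$ with $\lambda(z)<\eps$. Set $\sigma_0=D+1$ and $m_1=z\sigma_1$, and let $\sigma_1\to\infty$. The weight $h(m_1-\sigma_1N)$ is bounded and tends to $\mathbb I[N>z]$ almost surely. Thus $q_1\to\Pb(z)$ and $v_1\to\lambda(z)$. Since $\lambda(z)>z$, we have $\sigma_1v_1-m_1\to\infty$.

For the logistic loss, $k_+=1$. By Lemma~\ref{lem:compare}(c), the continuous function $m\mapsto m-\sigma_0v(m,\sigma_0)$ lies between $m-\sigma_0^2$ and $m$. So we can choose $m_0$ with $m_0-\sigma_0v_0=\sigma_1v_1-m_1$, and then $m_0\to\infty$. The function $e^{m_0}h(m_0-\sigma_0N)$ is at most $e^{\sigma_0N}$ and converges to it. By dominated convergence,
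\[
q_0\to0\qquad\text{and}\qquad v_0\to\frac{\E[Ne^{\sigma_0N}]}{\E[e^{\sigma_0N}]}=D+1.
\]
For large $\sigma_1$, we obtain an $r$-profile with $r\coloneqq q_0/q_1\le1$ and length greater than $D$. By Equation~\eqref{eq:indexbound}, its index is less than $\eps$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:round} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By the hypothesis and Lemma~\ref{lem:constant}, every instance with odds $r$ and $\Ds>D$ has $w\ne0$. Take such an instance with $\Phi(D_\ell)<\Phi(W_\ell(D,r))+\eps$. By Lemmas~\ref{lem:opt} and~\ref{lem:realize}, we may take it to be two-dimensional. This instance describes group $b$.

An invertible linear change of the features affects neither $\Ds$ nor $D_\ell$. Choose $\beta\in(0,1]$ with $\Ds^2-\beta^2>D^2$, and put $D_X\coloneqq\sqrt{\Ds^2-\beta^2}$. After multiplying the features by $(\Sigma_0+\Sigma_1)^{-1/2}$ and rotating, we may assume that
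\[
\Sigma_0+\Sigma_1=I\qquad\text{and}\qquad\Delta=(D_X,\beta)^\top.
\]
Let $X$ and $Z$ be the two coordinates. The initial score is an affine function of $X$, so $\delta=0$. The normalized mean difference of $Z$ is $\beta$, and acquiring $Z$ raises the best index from $D_X$ to $\Ds$. This proves (ii).

The instance consisting of $X$ alone has best index $D_X>D$, so its trained weight is nonzero. In one dimension, a nonzero weight has index $\pm D_X$, and Lemma~\ref{lem:opt} shows that the sign is positive. Thus the trained AUC of group $b$ is $\Phi(D_X)>\Phi(D)$ before the acquisition and $\Phi(D_\ell)$ after it.

For group $a$, let $(X,Z)$ have distribution $\mathcal N((yD_a,0)^\top,I/2)$ given $Y=y$, where $D_a>D_X$. By Equation~\eqref{eq:opt}, the trained weight vector is a positive multiple of the mean difference, with or without $Z$. So the trained AUC is $\Phi(D_a)$ in both cases. Taking $D_a$ close to $D_X$ puts the initial bias in $(0,\eps)$. This proves (i) and (iii).
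\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Suppose that $\ell(x)=Ce^{-kx}$. If $w=0$, then $\Ds=0$ by Lemma~\ref{lem:constant}. Otherwise, Lemma~\ref{lem:compare}(c) gives $v_y/\sigma_y=k$, and Equation~\eqref{eq:opt} reads $\Delta=k(\Sigma_0+\Sigma_1)w$. In both cases $D_\ell=\Ds$, which cannot decrease when a feature is added.

For any other regular loss, $\rho<1$. By Theorem~\ref{thm:tight}(b), there is a $D>\Lambda(r)$ with $W_\ell(D,r)<D$. Theorem~\ref{thm:round} then gives an acquisition that lowers the trained AUC.

(b) Take $r=1/9$ and $D=\Lambda(1/9)>1.70$, so that $\Phi(D)>0.95$. By Theorem~\ref{thm:tight}(a), $W_\ell(D,r)=F_r(D)=0$. Apply Theorem~\ref{thm:round} with $\eps=0.01$.

(c) Let $\eps'\in(0,1/4)$. Choose $D$ with $\Phi(D)>1-\eps'$. By Theorem~\ref{thm:tight}(d), choose $r$ with $\Phi(W_\ell(D,r))<1/2+\eps'$, and apply Theorem~\ref{thm:round} with $\eps'$. After the acquisition, group $a$ has AUC above $1-\eps'$ and group $b$ has AUC below $1/2+2\eps'$. The bias is then at least $1-(1/2+2\eps')/(1-\eps')$. The claim follows for small $\eps'$.
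\end{proof}

\subsection{Proofs of Supporting Lemmas}\label{sec:supporting}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
We have $\lambda(z)=\E[N\mid N>z]>z$, and differentiation gives $\lambda'=\lambda(\lambda-z)>0$. Integration by parts gives $\E[N^2\mid N>z]=1+z\lambda(z)$, so the conditional variance is $1-\lambda'(z)$. In particular, $\lambda'<1$.

The function $\lambda^2/2+\ln\Pb$ has derivative $\lambda(\lambda'-1)<0$. Hence, if $\Pb(z')=r\,\Pb(z)$, then
\[
\lambda(z)^2\le\lambda(z')^2\le\lambda(z)^2+2\ln(1/r).
\]
This is the claim for $v=\lambda(z)>0$. The case $v=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
The risk is finite and convex. Since $\ell(x)\ge h(0)(-x)_+$,
\[
R(w,\alpha)\ \ge\ \pi h(0)\Bigl(\E_1(-w^\top X-\alpha)_++\E_0(w^\top X+\alpha)_+\Bigr).
\]
The right side is continuous, positively homogeneous, and positive away from the origin. So $R$ tends to infinity with $\|(w,\alpha)\|$, and a minimizer exists.

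The slope $h$ is not constant on $(0,\infty)$, so there is an $x_1>0$ such that $\ell$ is not affine on any neighborhood of $x_1$. Let $S$ and $S'$ be the affine scores of two minimizers, and suppose that $S$ is not constant. Their midpoint is also a minimizer, and both classes have positive densities. So for almost every point $\xi$, and by continuity for every $\xi$, the loss is affine between $S(\xi)$ and $S'(\xi)$ and between $-S(\xi)$ and $-S'(\xi)$. Thus neither $x_1$ nor $-x_1$ ever lies strictly between $S(\xi)$ and $S'(\xi)$.

If $S(\xi)=\pm x_1$ and $S'(\xi)\ne S(\xi)$, a small change of $\xi$ would violate this. Hence $S'=S$ on the two parallel hyperplanes $\{S=\pm x_1\}$, and so everywhere. Therefore either the minimizer is unique or all minimizers have $w=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $L(m,\sigma)\coloneqq\E\,\ell(m-\sigma N)$, so that $\partial_mL=-q$ and $\partial_\sigma L=qv$. We have $R=\pi L(m_1,\sigma_1)+(1-\pi)L(m_0,\sigma_0)$. Hence
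\begin{align*}
\partial_\alpha R&=-\pi q_1+(1-\pi)q_0,\\
\nabla_wR&=\pi q_1\Bigl(-\mu_1+\frac{v_1}{\sigma_1}\Sigma_1w\Bigr)+(1-\pi)q_0\Bigl(\mu_0+\frac{v_0}{\sigma_0}\Sigma_0w\Bigr).
\end{align*}
By convexity, $(w,\alpha)$ is a minimizer exactly when both vanish, which is Equation~\eqref{eq:opt}.

Multiplying the second identity in Equation~\eqref{eq:opt} by $w^\top$ gives $m_0+m_1=w^\top\Delta=\sigma_0v_0+\sigma_1v_1$. So we have an $r$-profile with index $d(w)$. For any vector $u$, the Cauchy--Schwarz inequality gives $u^\top\Sigma_yw\le\sigma_y\sqrt{u^\top\Sigma_yu}$. Thus
\[
u^\top\Delta\ \le\ v_0\sqrt{u^\top\Sigma_0u}+v_1\sqrt{u^\top\Sigma_1u}\ \le\ \sqrt{v_0^2+v_1^2}\,\sqrt{u^\top(\Sigma_0+\Sigma_1)u},
\]
and so $\Ds\le\sqrt{v_0^2+v_1^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
For $\tau\in(0,1)$, consider the instance with odds $r$ and
\[
\mu_0=\begin{bmatrix}-m_0\\0\end{bmatrix},\quad
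\mu_1=\begin{bmatrix}m_1\\\tau(v_0-v_1)\end{bmatrix},\quad
\Sigma_0=\begin{bmatrix}\sigma_0^2&\tau\sigma_0\\\tau\sigma_0&1\end{bmatrix},\quad
\Sigma_1=\begin{bmatrix}\sigma_1^2&-\tau\sigma_1\\-\tau\sigma_1&1\end{bmatrix}.
\]
Both matrices are positive definite. By Equation~\eqref{eq:profile}, the choice $w=(1,0)^\top$ and $\alpha=0$ satisfies Equation~\eqref{eq:opt}. By Lemmas~\ref{lem:unique} and~\ref{lem:opt}, $D_\ell$ equals the index of the profile for every $\tau$.

Let $B\coloneqq\left[\begin{smallmatrix}\sigma_0&\sigma_1\\1&-1\end{smallmatrix}\right]$, which is invertible. As $\tau\uparrow1$, we have $\Sigma_0+\Sigma_1\to BB^\top$ and $\Delta\to B(v_0,v_1)^\top$. Hence $\Ds^2\to v_0^2+v_1^2$, and $\Ds>D$ for $\tau$ close to $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Let $(0,\alpha)$ minimize $R$.

\medskip\noindent{\bf Case A ($h$ is continuous at $\alpha$ and at $-\alpha$):}
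This case always holds if $\ell$ is differentiable. The first-order conditions are $\pi h(\alpha)=(1-\pi)h(-\alpha)$ and $\pi h(\alpha)\mu_1=(1-\pi)h(-\alpha)\mu_0$. At least one of $h(\alpha)$ and $h(-\alpha)$ is positive, so $\Delta=0$.

\medskip\noindent{\bf Case B (otherwise):}
Here $|\alpha|=x_0<\infty$. Since
\[
R(0,-x_0)=\pi\ell(-x_0)\le(1-\pi)\ell(-x_0)=R(0,x_0),
\]
we may take $\alpha=-x_0$. Let $U$ be an affine function of $X$. The right derivative at $t=0$ of the risk of the score $-x_0+tU$ is nonnegative:
\[
-\pi\,h(-x_0)\,\E_1U+(1-\pi)\,h(x_0^-)\,\E_0U_+\ \ge\ 0,
\]
where $h(x_0^-)$ is the left limit. Since $h(x_0^-)\le h(-x_0)$ and $h(-x_0)>0$, it follows that $r\,\E_1U\le\E_0U_+$.

Take $U=u^\top(X-\mu_0)-z$, where $u^\top\Sigma_0u=1$. We obtain
\[
r\,(u^\top\Delta-z)\ \le\ \phi(z)-z\,\Pb(z)\qquad\text{for all }z\in\R.
\]
If $r<1$, choose $z$ with $\Pb(z)=r$. If $r=1$, let $z\to-\infty$. In both cases, $u^\top\Delta\le\Lambda(r)$. Since $u^\top(\Sigma_0+\Sigma_1)u\ge1$ and $\Lambda(r)\ge0$, we get $d(u)\le\Lambda(r)$ in every direction.
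\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Consider the probability density $f(n)\coloneqq h(m-\sigma n)\phi(n)/q(m,\sigma)$. Its mean is $v=v(m,\sigma)$. Let $V$ be its variance. With $n=(m-x)/\sigma$, we can write
\[
q=\frac1\sigma\int h(x)\,\phi(n)\,dx\qquad\text{and}\qquad qv=\frac1\sigma\int h(x)\,n\,\phi(n)\,dx.
\]
Differentiating in $m$ gives
\begin{equation}\label{eq:derivs}
\partial_m\ln q=-\frac v\sigma\qquad\text{and}\qquad\partial_mv=\frac{1-V}\sigma.
\end{equation}
So $q$ is strictly decreasing in $m$. Its limits are $\sup h$ and $0$, by monotone and dominated convergence respectively.

\medskip\noindent{\bf Part (a).}
Here $m'\ge m$. Integrating a log-concave function over one of its variables preserves log-concavity \citep{prekopa}. So $q$ is log-concave in $m$, and Equation~\eqref{eq:derivs} shows that $v$ is nondecreasing in $m$. This is the first inequality.

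For the second, let $z\coloneqq\lambda^{-1}(v)$, and let $f_z$ be the density of $N$ given $N>z$. The densities $f$ and $f_z$ have the same mean. We compare their variances by counting sign changes, in the manner of \citet{kn}. The ratio
\[
\frac{f(n)-f_z(n)}{\phi(n)}=\frac{h(m-\sigma n)}{q}-\frac{\mathbb I[n>z]}{\Pb(z)}
\]
is nonnegative for $n\le z$ and nondecreasing for $n>z$. So there is a $z'\in[z,\infty]$ such that $f\le f_z$ on $(z,z')$ and $f\ge f_z$ outside $[z,z']$.

If $z'<\infty$, then $\int(n-z)(n-z')(f-f_z)\,dn\ge0$. Since the masses and means agree, this integral is the difference of the variances. If $z'=\infty$, then $(n-z)(f-f_z)$ is nonpositive and has integral zero, so $f=f_z$ almost everywhere. In both cases, Lemma~\ref{lem:tails} gives $V\ge1-\lambda'(z)$.

By Equation~\eqref{eq:derivs}, $\lambda'(z)\,\partial_mz=\partial_mv\le\lambda'(z)/\sigma$, so $\partial_mz\le1/\sigma$. Since $\Lambda^{-1}(v)=\Pb(z)$,
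\[
\partial_m\ln\Lambda^{-1}(v)=-\lambda(z)\,\partial_mz\ \ge\ -\frac v\sigma=\partial_m\ln q.
\]
Integrating from $m$ to $m'$ gives $\Lambda^{-1}(v(m',\sigma))\ge r\,\Lambda^{-1}(v(m,\sigma))$. Applying the decreasing function $\Lambda$ proves the second inequality.

\medskip\noindent{\bf Part (b).}
If $\sigma=\sigma'$, then $m=m'$. Otherwise, let $n_\star\coloneqq(m'-m)/(\sigma'-\sigma)$. Since $h$ is nonincreasing,
\[
(n-n_\star)\bigl(h(m'-\sigma'n)-h(m-\sigma n)\bigr)\ge0\qquad\text{for all }n.
\]
Take the expectation at $n=N$. The terms with $n_\star$ cancel because the two values of $q$ agree, and the claim follows.

\medskip\noindent{\bf Part (c).}
We have
\[
e^{km}q(m,\sigma)=\E\bigl[h(m-\sigma N)\,e^{k(m-\sigma N)}\,e^{k\sigma N}\bigr].
\]
This is nonincreasing in $m$ for $k=k_-$. If $k_+<\infty$, it is nondecreasing in $m$ for $k=k_+$. The claim follows from the first identity in Equation~\eqref{eq:derivs}.
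\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
We first solve a limiting form of the second condition in Equation~\eqref{eq:profile}, and then perturb the solution.

For $\theta\in(k_-,k_+)$, the function $h(x)e^{\theta x}$ is log-concave and is neither nonincreasing nor nondecreasing. It therefore decays exponentially in both directions. For such $\theta$ and for $\eta\ge0$, define
\[
G(\theta,\eta)\coloneqq\int h(x)\,e^{\theta x-\eta x^2/2}\,dx,\qquad
M(\theta,\eta)\coloneqq\frac1{G(\theta,\eta)}\int x\,h(x)\,e^{\theta x-\eta x^2/2}\,dx.
\]
Both functions are continuous on $(k_-,k_+)\times[0,\infty)$, and $G>0$. For $u>0$, put $\sigma=u/\theta$ and $m=u^2/\theta$. Expanding the square in the normal density gives
\begin{equation}\label{eq:reparam}
q=\frac{\theta\,\phi(u)}u\,G\Bigl(\theta,\frac{\theta^2}{u^2}\Bigr),\qquad
m-\sigma v=M\Bigl(\theta,\frac{\theta^2}{u^2}\Bigr),\qquad
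v=u-\frac\theta u\,M\Bigl(\theta,\frac{\theta^2}{u^2}\Bigr).
\end{equation}

\medskip\noindent{\bf Step 1 (The limiting equation).}
We claim that there are $\theta_1,\bar\theta\in(k_-,k_+)$ with
\begin{equation}\label{eq:limit}
\bar\theta>K'\theta_1\qquad\text{and}\qquad M(\bar\theta,0)+M(\theta_1,0)=0.
\end{equation}
The function $M(\cdot,0)$ is strictly increasing, because its derivative is a positive variance.

Fix $x_1<0$ and let $\theta\downarrow k_-$. The function $h(x)e^{k_-x}$ is positive and nonincreasing on $(-\infty,x_1]$, so $\int_{-\infty}^{x_1}h(x)e^{\theta x}dx\to\infty$ by Fatou's lemma. Meanwhile, $\int_{x_1}^\infty(1+|x|)h(x)e^{\theta x}dx$ stays bounded. Hence $\limsup M(\theta,0)\le x_1$. Since $x_1$ is arbitrary, $M(\theta,0)\to-\infty$ as $\theta\downarrow k_-$.

If $k_+<\infty$, then $h(x)e^{k_+x}$ is positive and nondecreasing, and the same argument shows that $M(\theta,0)\to\infty$ as $\theta\uparrow k_+$. If $k_+=\infty$, then $M(\theta,0)>0$ for large $\theta$. This is because $\int_0^\infty x\,h(x)e^{\theta x}dx\to\infty$, while $\int_{-\infty}^0|x|\,h(x)e^{\theta x}dx\to0$.

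Thus, for every $\bar\theta$ close enough to $k_+$, there is a unique $\theta_1$ with $M(\theta_1,0)=-M(\bar\theta,0)$, and $\theta_1$ decreases as $\bar\theta$ increases. Let $\bar\theta\uparrow k_+$. If $k_+=\infty$, then $\bar\theta/\theta_1\to\infty$. If $k_+<\infty$, then $\theta_1\downarrow k_-$. In both cases $\bar\theta/\theta_1\to K$, which proves the claim.

\medskip\noindent{\bf Step 2 (An exact solution).}
Fix a compact interval $J\subset(k_-,k_+)$ that has $\bar\theta$ in its interior and satisfies $\min J>K'\theta_1$. In Equation~\eqref{eq:reparam}, use the parameters $(\theta_1,z)$ for class $1$ and $(\theta,u)\in J\times[\zeta-1,\zeta+1]$ for class $0$, where $z\ge2$. Equation~\eqref{eq:profile} then asks for a common zero of the continuous functions
\begin{align*}
\psi_1(\theta,u)&\coloneqq M\Bigl(\theta,\frac{\theta^2}{u^2}\Bigr)+M\Bigl(\theta_1,\frac{\theta_1^2}{z^2}\Bigr),\\
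\psi_2(\theta,u)&\coloneqq\ln\frac{q_0}{rq_1}=\frac{\zeta^2-u^2}2-\ln\frac uz+O(1).
\end{align*}
Since $u\ge z-1\ge1$, the arguments of $G$ and $M$ stay in a fixed compact set. So the $O(1)$ term is bounded independently of $z$, $r$, $\theta$, and $u$.

As $z\to\infty$, the function $\psi_1$ converges to $M(\theta,0)+M(\theta_1,0)$, uniformly in $\theta$, $u$, and $r$. By Equation~\eqref{eq:limit}, for large $z$ it is negative when $\theta=\min J$ and positive when $\theta=\max J$. Also, for large $z$, since $\zeta\ge z$,
\[
\psi_2(\theta,\zeta-1)\ge\zeta-\ln\zeta-O(1)>0\qquad\text{and}\qquad\psi_2(\theta,\zeta+1)\le-\zeta+O(1)<0.
\]
The Poincar\'e--Miranda theorem states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. Hence we obtain an $r$-profile.

By the last identity in Equation~\eqref{eq:reparam}, $v_1=z+O(1/z)$ and $v_0=u+O(1/z)$. This gives the claimed bounds on $v_0$ and $v_1$ for large $z$. Finally, for large $z$,
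\[
\frac{\sigma_1}{\sigma_0}=\frac{\theta\,z}{\theta_1u}\ \ge\ \frac{\min J}{\theta_1}\cdot\frac z{\zeta+1}\ \ge\ K'\,\frac z\zeta.
\]
Each requirement that $z$ be large depends only on $\ell$, $\theta_1$, and $J$. This completes the proof.
\end{proof}

\end{document}
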